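# Confidence Bounds for Linear Programs by Conditioning on a Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a confidence bound for the value of an estimated linear program with bounded multipliers, and a companion test for inequalities that are linear in nuisance parameters. Both move the data along a vector field of averaged dual solutions and condition on the resulting curve. They are nonrandomized and use no moment selection threshold. With a Gaussian estimator, known variance and known Jacobian, the bound is valid in every dimension, is exact wherever the value function is conical, and is never more than an explicit distance below the plug-in estimate. With an estimated Jacobian, it is uniformly asymptotically valid and pointwise asymptotically exact if the dimension is fixed, the primal solution is unique, and the value exceeds its a priori minimum. The test is uniformly valid under the assumptions of Cox, Shi and Shimizu (2025). Their own test is hard to turn into an interval. Bisection can give coverage arbitrarily close to zero, the convex hull of the confidence set can be far too long, and their size-exact refinement is NP-hard to evaluate.

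**Keywords:** Conditional Inference, Linear Program, Moment Inequalities, Partial Identification, Uniform Inference

## 1 Introduction

This paper concerns confidence intervals for a parameter bounded by the value of an estimated linear program. The value is a maximum of linear functions, one for each dual vertex. When several vertices are nearly optimal, the plug-in estimate is biased by an amount that cannot be estimated consistently.

Cox, Shi and Shimizu (2025), hereafter CSS, address this with the generalized conditional chi-squared (GCC) test. It treats the active inequalities as equalities and needs no tuning parameter. A refinement, the RGCC test, removes its conservativeness by vertex enumeration. CSS obtain intervals by locating the endpoints of the confidence set through bisection.

Passing from this test to an interval is not harmless, because the degrees of freedom jump as the hypothesized value changes. Theorem 6 exhibits the problem with $k$ independent Gaussian intersection bounds. Bisection can cover with probability arbitrarily close to zero. The convex hull of the confidence set is valid, but it can extend $\sqrt k/4$ standard errors past a bound whose competitors are all far from binding.

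The first contribution is a different conditioning argument. Any smooth rule for choosing dual variables defines a flow on the sample space. Along each flow line, the unknown Gaussian mean affects the likelihood only through the dual objective, which weak duality bounds by the parameter. This gives a finite-sample $p$-value for every such rule (Theorem 1). If the rule does not involve the hypothesized value, the $p$-value is monotone in that value.

The second contribution is to apply this to the dual solution averaged over parametric bootstrap draws. I call the result the flow conditional (FC) bound. In the Gaussian problem with bounded multipliers, it has the following properties (Theorems 2 and 3).

* It is valid at every mean and exact at every conical point, however degenerate.
* It equals the usual one-sided normal bound when the value function is linear.
* For every realization of the data, its margin below the plug-in estimate is at most twice the Gaussian width of the dual set plus a normal quantile times a standard error. A local version discounts distant vertices.

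When the width term dominates, no method that uses a solver as a black box can improve its order (Theorem 4). Theorem 5 covers non-Gaussian data and an estimated Jacobian in fixed dimension. It needs no rank condition, but it requires a value above the a priori minimum and, if the Jacobian is estimated, a unique primal solution. The companion FC test covers the whole setting of CSS under their assumptions.

There are costs. The procedures require numerical integration, and I do not bound their running time, although Proposition 1 gives a finite version that remains exactly valid. I do not claim higher power than the GCC test against every alternative, and the paper contains no simulations.

Three strands of literature are related. The first conditions on a line or a ray. It includes Lee et al. (2016), Taylor, Loftus and Tibshirani (2016), Cox and Shi (2023), and Andrews, Roth and Pakes (2023). The closest procedure conditions on the optimal dual vertex. It also has no tuning parameter, but its intervals become arbitrarily long near ties (Kivaranovic and Leeb, 2021; Andrews, Kitagawa and McCloskey, 2024). The usual repair is a hybrid with a user-chosen first-stage level.

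The second strand selects the relevant inequalities. Andrews and Soares (2010), Chernozhukov, Lee and Rosen (2013), Romano, Shaikh and Wolf (2014), and Fang et al. (2023) use tuning parameters. Luedtke and van der Laan (2016) and Bai et al. (2026) order or split the sample, and the latter allow growing dimension. Zrnic and Fithian (2024) obtain adaptive intervals for a maximum by projection. Budanova and Mbakop (2026) use feasibility tests. To my knowledge, no earlier nonrandomized bound has all three properties above.

The third strand supplies tools. Ito, Yabe and Fujimaki (2018) and Gupta, Huang and Rusmevichientong (2024) use divergence corrections for optimized values. Weighting an orbit by its density and Jacobian is a Monte Carlo device (Rotskoff and Vanden-Eijnden, 2019).

Section 2 gives the setup and Section 3 defines the procedures. Section 4 states their properties. Section 5 examines the GCC test, and Section 6 concludes. The appendix contains the proofs.

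## 2 Setup and Examples

Let $\bar\mu_n$ and $\bar\Pi_n$ estimate a vector $\mu\in\mathbb R^k$ and a matrix $\Pi$, and let $\bar\Omega_n$ estimate their joint asymptotic variance. For a joint variance $\Omega$, the implied variance of $\bar\mu_n+\bar\Pi_n\delta$ is
$$\Sigma(\delta,\Omega)=[I,\delta'\otimes I]\,\Omega\,[I,\delta'\otimes I]'.$$
Throughout, $\alpha\in(0,1/2)$, $z=\Phi^{-1}(1-\alpha)$ and $Z\sim N(0,I_k)$. The Laplacian is denoted by $\Delta$.

### 2.1 Parameters Bounded by Linear Programming

For a known vector $\gamma$ and known nonempty compact convex sets $\mathcal D$ and $\mathcal M$, define
$$\theta(\mu,\Pi)=\min_{\delta\in\mathcal D}\max_{\lambda\in\mathcal M}\{\gamma'\delta+\lambda'(\mu+\Pi\delta)\}.\tag{1}$$
This function is convex and Lipschitz in $\mu$.

Consider minimizing $\gamma'\delta$ over $\mathcal D$ when some coordinates of $\mu+\Pi\delta$ must be zero and the others nonpositive. If $\mathcal M$ consists of multipliers with the correct signs, then (1) is a lower bound for the value of that program. It equals the value when $\mathcal M$ contains a Lagrange multiplier.

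The goal is a lower confidence bound for (1). Upper bounds for maximization problems follow by changing signs. Using $\alpha/2$ at each end gives an interval for the identified set.

**Example 1 (Intersection Bounds).** With no $\delta$ and with $\mathcal M$ the unit simplex, $\theta=\max_j\mu_j$.

**Example 2 (Transition Probabilities).** Let $\delta$ be the joint distribution of two discrete states whose marginals are estimated, and let $\gamma'\delta$ be the probability of some set of transitions. This is a transportation problem with costs in $[0,1]$. After one cell of each marginal is dropped, a multiplier exists in $\mathcal M=[-1,1]^k$.

### 2.2 Inequalities Linear in Nuisance Parameters

CSS test, for known $B$, $D$ and $d$,
$$H_0:\ B(\mu+\Pi\delta)+D\delta\le d\ \text{ for some }\delta.\tag{2}$$
The estimated null set is $\hat P_n=\{m:B(m+\bar\Pi_n\delta)+D\delta\le d\text{ for some }\delta\}$.

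### 2.3 The Gaussian Problems

After standardization, both settings lead to an observation $X\sim N(\mu,I_k)$.

* **Problem B.** Bound $f(\mu)$ from below, where $f$ is a known nonconstant convex Lipschitz function. To test $f(\mu)\le\theta$, set $G=f-\theta$ and $\kappa=1$.
* **Problem T.** Test $\mu\in P$, where $P\ne\mathbb R^k$ is known, nonempty, closed and convex. Set $G=\frac12\operatorname{dist}^2(\cdot,P)$ and $\kappa=2$.

In both problems $G$ is convex and the null hypothesis is $G(\mu)\le0$.

## 3 The Flow Conditional Bound and Test

Let $\psi:\mathbb R^k\to\mathbb R^k$ be Lipschitz and continuously differentiable, and let $S:\mathbb R^k\to\mathbb R$ be continuous. For $t\in\mathbb R$, let $x_t$ solve $\dot x_t=\psi(x_t)$ with $x_0=x$. Define
$$e_t=\exp\Big(-\int_0^tS(x_s)\,ds\Big),\quad N_+=\int_0^\infty e_t\,dt,\quad N_-=\int_{-\infty}^0e_t\,dt,\quad p(x)=\frac{N_+}{N_++N_-}.\tag{3}$$
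Set $p(x)=1$ if $N_+=\infty$.

The FC $p$-value is (3) with
$$\bar G(x)=\mathbb E\,G(x+Z),\qquad\psi=\nabla\bar G,\qquad S=\kappa\bar G-2\Delta\bar G.\tag{4}$$
In Problem T, the **FC test** rejects if $p(X)\le\alpha$. In Problem B, write the $p$-value as $p_\theta$. The **FC bound** is
$$L(X)=\sup\{\theta:p_\theta(X)\le\alpha\}.$$

With data, let $\tilde\delta_n$ solve the sample version of (1), and set $\tilde\Sigma_n=\Sigma(\tilde\delta_n,\bar\Omega_n)$. Take
$$X=\sqrt n\,\tilde\Sigma_n^{-1/2}\bar\mu_n,\qquad f(x)=\sqrt n\,\theta(\tilde\Sigma_n^{1/2}x/\sqrt n,\bar\Pi_n),\qquad\hat L_n=L(X)/\sqrt n.$$
To test (2), use the two-step variance estimator $\tilde\Sigma_n$ of CSS and $P=\sqrt n\,\tilde\Sigma_n^{-1/2}\hat P_n$. Call the resulting $p$-value $\hat p_n$.

**Remarks:** (1) In Problem B, let $\bar f(x)=\mathbb Ef(x+Z)$. Then $\psi(x)=\mathbb E\nabla f(x+Z)$ is the averaged dual solution, and $\Delta\bar f(x)=\mathbb E[Z'\nabla f(x+Z)]$. Neither depends on $\theta$, so one curve serves for all hypothesized values.

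(2) In Problem T with polyhedral $P$, $2G$ is the GCC statistic $T$, and $\Delta G$ equals its degrees of freedom $\hat s$ almost everywhere. Thus $S$ is the bootstrap mean of $T-2\hat s$.

(3) Direct integration gives $L=f(X)-z\|\nabla f\|$ when $f$ is affine. When $P$ is an affine subspace, the FC test is the $J$ test. When $P$ is a half-space, it is the one-sided normal test, with no refinement step.

## 4 Theoretical Properties

### 4.1 Conditioning Theorem

**Theorem 1.** *Let $X\sim N(\mu,I_k)$, and let $\psi$ and $S$ be as in (3). Suppose that*
$$S(x)\le\psi(x)'(x-\mu)-\operatorname{div}\psi(x)\quad\text{for all }x.\tag{5}$$
*Then $\Pr(p(X)\le u)\le u$ for all $u\in(0,1)$. If (5) holds with equality and $N_+<\infty$ almost surely, then $p(X)$ is uniform.*

**Theorem 2.** *(a) In Problem B, $p_\theta(x)$ is nondecreasing in $\theta$, and $\Pr(L(X)>f(\mu))\le\alpha$ for every $\mu$. Equality holds if $y\mapsto f(\mu+y)-f(\mu)$ is positively homogeneous.*

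*(b) In Problem T, $\Pr(p(X)\le\alpha)\le\alpha$ for every $\mu\in P$. Equality holds if $P-\mu$ is a cone. If $T=\operatorname{dist}^2(x,P)>2k$, then $p(x)\le1-\Phi((T-2k)/\sqrt{2T})$.*

**Remarks:** (1) Theorem 1 does not require optimal dual variables. Let any bounded measurable rule return $(\lambda(y),c(y))$ with $\lambda(y)'\mu+c(y)\le f(\mu)$. Let $(\psi,\bar c)$ be its average over $y=x+Z$. Then $S=\psi'x+\bar c-\operatorname{div}\psi-\theta$ satisfies (5) whenever $f(\mu)\le\theta$.

(2) The homogeneous case is the limit problem at any fixed population value. Exact coverage at every $\mu$ is impossible when $f$ has a kink (Hirano and Porter, 2012).

Validity also survives discretization. Let $f$ be a proper polyhedral convex function, possibly taking the value $+\infty$. This allows unbounded multipliers. It includes polyhedral Problem T by taking $f=0$ on $P$, $f=+\infty$ elsewhere, and $\theta=0$.

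Fix $\eta,h>0$, integers $J,R\ge1$, and vectors $Z_1,\dots,Z_R$ independent of $X$. For each $x$, let $y_r$ minimize $f(y)+\|x+Z_r-y\|^2/(2\eta)$, and put $\lambda_r=(x+Z_r-y_r)/\eta$. Let $\psi(x)$ and $c(x)$ be the averages over $r$ of $\lambda_r$ and $f(y_r)-\lambda_r'y_r$. Starting from $x_0=X$ and $e_0=1$, define for all integers $j$
$$x_{j+1}=x_j+h\psi(x_j),\qquad\frac{e_{j+1}}{e_j}=\det(I+h\nabla\psi(x_j))\exp\Big\{\frac{\|x_j\|^2-\|x_{j+1}\|^2}2+h(\theta-c(x_j))\Big\}.$$
A step in either direction requires only convex quadratic programming. Draw $U$ independently and uniformly from $\{0,\dots,J\}$, as in the serial tests of Besag and Clifford (1989).

**Proposition 1.** *For all such choices, $\tilde p_\theta=\sum_{j=0}^{J-U}e_j\big/\sum_{j=-U}^{J-U}e_j$ is nondecreasing in $\theta$. If $f(\mu)\le\theta$, then $\Pr(\tilde p_\theta\le\alpha)\le\alpha$.*

### 4.2 Length of the FC Bound

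Let $\Psi$ be the set of subgradients of $f$. Define the largest standard error and the Gaussian width by
$$\bar\sigma=\sup_{\lambda\in\Psi}\|\lambda\|,\qquad w=\mathbb E\sup_{\lambda\in\Psi}\lambda'Z.$$
For $r>1$, the local width is
$$b_r(x)=\frac{\mathbb Ef(x+rZ)-\mathbb Ef(x+Z)}{r-1}\in[0,w].$$
For $a\ge2$, let $z_a$ solve
$$(1-\alpha)\int_0^\infty e^{-z_at-(1-1/a)t^2/2}\,dt=\alpha\int_0^\infty e^{z_at-(1+1/a)t^2/2}\,dt.$$
Then $z_a\to z$ as $a\to\infty$.

**Theorem 3.** *Consider Problem B, and let $v=\|\psi(x)\|$.*

*(a) For every $x$,*
$$L(x)\ge\bar f(x)-2w-zv\ge f(x)-2w-z\bar\sigma.$$

*(b) If $v>0$, $a\ge2$ and $r\ge1+a\{4+2\log(\bar\sigma/v)\}$, then*
$$L(x)\ge\bar f(x)-2b_r(x)-z_av.$$

**Remarks:** (1) If $\Psi$ has $V$ vertices, then $w\le\bar\sigma\sqrt{2\log V}$. In Example 1 the margin is therefore at most $2\sqrt{2\log k}+z$ times the largest standard error, for any correlation.

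(2) Part (b) describes adaptation. In Example 1 with identity variance, $v\ge k^{-1/2}$, so $r=1+a(4+\log k)$ suffices. Also,
$$b_r(x)\le\tfrac r{r-1}\,\mathbb E\max_j\{Z_j-(\textstyle\max_ix_i-x_j)/r\}.$$
Bounds far from the largest one contribute almost nothing.

(3) Suppose $f$ is positively homogeneous, and some valid bound always exceeds $f(X)-q$. Validity at $\mu=0$ forces $q\ge z\bar\sigma$ and $q\ge\operatorname{median}f(Z)\ge w-\bar\sigma$. The margin in (a) is thus within a factor $3+2/z$ of the smallest possible.

The next theorem concerns distance from the true value. A *solver-based bound* sees $X$ and makes $m\ge1$ adaptive, possibly random, queries. A query $y$ returns a maximizer of $\lambda'y$ over a polytope $\Psi$. Call the bound *valid* if it covers $f(\mu)=\max_{\lambda\in\Psi}\lambda'\mu$ with probability at least $1-\alpha$ for every $\mu$, every polytope in the ball of radius $\bar\sigma$, and every solver.

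**Theorem 4.** *Let $L'$ be a valid solver-based bound. For every such polytope and solver, there is a $\mu$ at which*
$$\Pr\Big(f(\mu)-L'\ge w/4-\bar\sigma\big(7+\sqrt{\log m}\big)\Big)\ge0.94-\alpha.$$

By comparison, Theorem 3 gives $f(\mu)-L(X)\le2w+z\bar\sigma-\lambda'(X-\mu)$ for any subgradient $\lambda$ at $\mu$. The orders match when $w$ is large relative to $\bar\sigma(1+\sqrt{\log m})$.

### 4.3 Uniform Asymptotic Validity

Let $F$ denote the distribution of the data, and let $k$ be fixed.

**Assumption 1.** *The program (1) has fixed $\gamma$, $\mathcal D$ and $\mathcal M$. For every sequence $F_n\in\mathcal F$, every subsequence has a further subsequence along which:*

*(i) $(\mu_{F_n},\Pi_{F_n})\to(\mu_\infty,\Pi_\infty)$;*

*(ii) $\sqrt n\operatorname{vec}[\bar\mu_n-\mu_{F_n},\bar\Pi_n-\Pi_{F_n}]\to_dN(0,\Omega_\infty)$ and $\bar\Omega_n\to_p\Omega_\infty$;*

*(iii) either $\Pi$ is known or (1) has a unique minimizer at $(\mu_\infty,\Pi_\infty)$, and $\Sigma_\infty=\Sigma(\delta_\infty,\Omega_\infty)$ is positive definite at a minimizer $\delta_\infty$;*

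*(iv) $\theta(m,\Pi_\infty)<\theta(\mu_\infty,\Pi_\infty)$ for some $m\in\mathbb R^k$.*

**Assumption 2.** *For every sequence of null distributions $F_n\in\mathcal F_{n0}$, every subsequence has a further subsequence with random points $\mu_n^\dagger\in\hat P_n$ such that:*

*(i) $\sqrt n(\bar\mu_n-\mu_n^\dagger)\to_dN(0,\Sigma_\infty)$ and $\tilde\Sigma_n\to_p\Sigma_\infty$, a positive definite matrix;*

*(ii) $\operatorname{dist}(y,\sqrt n(\hat P_n-\mu_n^\dagger))\to_p\operatorname{dist}(y,P_\infty)$ for each $y$, where $P_\infty$ is nonrandom, closed and convex.*

**Theorem 5.** *(a) Under Assumption 1,*
$$\limsup_{n\to\infty}\sup_{F\in\mathcal F}\Pr\nolimits_F\big(\hat L_n>\theta(\mu_F,\Pi_F)\big)\le\alpha.$$
*For every fixed $F\in\mathcal F$, this probability converges to $\alpha$. If $\theta(\cdot,\Pi_F)$ also has a gradient $\lambda$ at $\mu_F$, then*
$$\hat L_n=\theta(\bar\mu_n,\bar\Pi_n)-z(\lambda'\tilde\Sigma_n\lambda/n)^{1/2}+o_p(n^{-1/2}).$$

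*(b) Under Assumption 2, $\limsup_n\sup_{F\in\mathcal F_{n0}}\Pr_F(\hat p_n\le\alpha)\le\alpha$. The rejection probability converges to $\alpha$ along any of those subsequences for which $P_\infty$ is a cone other than $\mathbb R^k$.*

**Remarks:** (1) Assumption 1 allows any number of dual solutions and any linear dependence among the active constraints. Part (iv) excludes a bound at its a priori minimum, such as a lower bound of zero for a probability.

(2) Assumptions 1 and 2 of CSS imply Assumption 2 here. Take $\mu_n^\dagger=\mu_F-(\bar\Pi_n-\Pi_F)\delta_F^*$, where $\delta_F^*$ is the minimum-norm solution of (2). The proof of their Theorem 3 establishes (i). Its Step 2 establishes Kuratowski convergence of $\sqrt n(\hat P_n-\mu_n^\dagger)$, which is equivalent to (ii). Nothing about the convergence of the degrees of freedom is needed here.

## 5 Comparison with the GCC Test

Consider Example 1 with independent $Y_j\sim N(\mu_j,\sigma_j^2)$. The GCC test rejects $\max_j\mu_j\le\theta$ when $T(\theta)=\sum_j(Y_j-\theta)_+^2/\sigma_j^2$ exceeds the $1-\alpha$ quantile of $\chi^2_{\hat s(\theta)}$, where $\hat s(\theta)=\#\{j:Y_j\ge\theta\}$. The RGCC test differs only by using a smaller critical value when $\hat s=1$.

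Bisection starts from $[0,1]$ and tests the midpoint. It keeps the upper half after a rejection and the lower half otherwise. It reports the final left endpoint.

**Theorem 6.** *Parts (a) and (b) hold for both the GCC and RGCC tests.*

*(a) For every $\epsilon>0$, there are $k$ and $\sigma_1,\dots,\sigma_k$ with the following property. When all $\mu_j=1/3$, the bisection bound covers $1/3$ with probability less than $\epsilon$, for every sufficiently large number of steps.*

*(b) Let all $\sigma_j=1$, $\mu_1=0$, and $\mu_j=-1-\sqrt k/4$ for $j>1$. With probability tending to one as $k\to\infty$, the test accepts $\theta=-\sqrt k/4$ and rejects $\theta=-\sqrt k/8$. The FC bound satisfies $L\ge Y_1-z-o_p(1)$.*

*(c) Deciding whether the RGCC test rejects (2) is NP-hard, even with a known Jacobian.*

**Remark:** Part (a) uses very unequal variances. It shows that bisection has no general coverage guarantee. It does not contradict the validity theorem of CSS, which concerns each hypothesized value separately, and it does not show that their reported intervals undercover.

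## 6 Conclusion

Conditioning on a flow of dual solutions gives a $p$-value that is monotone in the parameter. For Gaussian programs with bounded multipliers, the resulting bound combines finite-sample validity, exact coverage under degeneracy and controlled length. Validity and pointwise exactness carry over to estimated programs under Assumption 1. Exact bounds with both an estimated Jacobian and multiple primal solutions are not obtained here.

## Appendix: Proofs

The following facts are used repeatedly.

**(F1)** Raising $S$ along the curve lowers $N_+$ and raises $N_-$, so it lowers $p$. If $S(x_s)=c_0+c_1s$ with $c_1>0$, then $p=1-\Phi(c_0/\sqrt{c_1})$.

**(F2)** For the field (4), convexity gives
$$\frac d{ds}\bar G(x_s)=\|\psi(x_s)\|^2,\qquad0\le\frac d{ds}\log\|\psi(x_s)\|\le\Delta\bar G(x_s)$$
whenever $\psi(x)\neq0$. Hence $\bar G(x_s)\ge\bar G(x)+s\|\psi(x)\|^2$ for all $s\in\mathbb R$.

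**(F3)** Gaussian integration by parts gives $\Delta\bar G(x)=\mathbb E[Z'\nabla G(x+Z)]$, which is at most $w$ in Problem B. In Problem T, $\nabla G$ is 1-Lipschitz, so $\Delta\bar G\le k$. In both cases $\psi$ is smooth and Lipschitz. By (F2), $N_+<\infty$ whenever $\psi(x)\ne0$.

**(F4)** The function $\bar G$ is real analytic. It is nonconstant, because $\bar G\ge G$ and $G$ is unbounded above. Hence $\psi(X)\ne0$ almost surely.

### A.1 Proof of Theorem 1

Let $S^*$ be the right side of (5). Stars denote the objects in (3) computed from $S^*$. Write $\Gamma_t(x)=x_t$, and let $\varphi$ be the density of $X$. Liouville's formula gives
$$e_t^*(x)=\varphi(\Gamma_tx)\det\nabla\Gamma_t(x)/\varphi(x).$$
Therefore, for measurable $g\ge0$,
$$\mathbb E[g(X)e_t^*(X)]=\mathbb E\,g(\Gamma_{-t}X).\tag{6}$$

Put $Q=N_+^*+N_-^*$. Since $e_s^*(\Gamma_tx)=e_{t+s}^*(x)/e_t^*(x)$,
$$N_+^*(\Gamma_tx)=\frac{\int_t^\infty e_s^*(x)\,ds}{e_t^*(x)},\qquad Q(\Gamma_tx)=\frac{Q(x)}{e_t^*(x)}.$$
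In particular, $A=\{N_+^*<\infty\}$ and $A'=\{Q<\infty\}$ are invariant under the flow. By (6) and Tonelli's theorem,
$$\Pr(A)=\int_0^\infty\mathbb E\Big[\frac{1_Ae_t^*}{N_+^*}\Big]dt=\mathbb E\Big[1_A\int_0^\infty\frac{e_{-t}^*}{\int_{-t}^\infty e_s^*\,ds}\,dt\Big]=\mathbb E\Big[1_A\log\frac Q{N_+^*}\Big].$$
Thus $Q<\infty$ almost surely on $A$.

On $A'$, the map $t\mapsto p^*(\Gamma_tx)$ is the survival function of the density $e_t^*(x)/Q(x)$. Applying (6) again,
$$\Pr(p^*\le u,A')=\int_{\mathbb R}\mathbb E\Big[1_{A'}1\{p^*\le u\}\frac{e_t^*}Q\Big]dt=\mathbb E\Big[1_{A'}\int_{\mathbb R}1\{p^*(\Gamma_{-t}X)\le u\}\frac{e_{-t}^*}Q\,dt\Big]=u\Pr(A').$$
Off $A$ we have $p^*=1$, so $\Pr(p^*\le u)=u\Pr(A)$. Finally, $p\ge p^*$ by (F1). ∎

### A.2 Proofs of Theorem 2 and Proposition 1

If $G(\mu)\le0$, then for almost every $y$,
$$\nabla G(y)'(y-\mu)\ge\kappa G(y).\tag{7}$$
In Problem B this follows from the subgradient inequality. In Problem T, $\nabla G(y)=y-\hat y$, where $\hat y$ is the projection of $y$ onto $P$, and (7) reads $(y-\hat y)'(\hat y-\mu)\ge0$. In the stated homogeneous cases, with $\theta=f(\mu)$ in Problem B, Euler's identity makes (7) an equality.

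Averaging (7) over $y=x+Z$ gives $\psi(x)'(x-\mu)+\Delta\bar G(x)\ge\kappa\bar G(x)$. This is (5). Theorem 1, (F3) and (F4) show that the $p$-value is valid, and uniform in the homogeneous cases.

In Problem B the curve does not depend on $\theta$, so $p_\theta$ is nondecreasing by (F1). When $\psi(x)\ne0$, $N_+$ is finite and continuous in $\theta$, and $N_-$ is right-continuous by monotone convergence. Hence
$$p_\theta(x)<\alpha\ \Longrightarrow\ L(x)>\theta\ \Longrightarrow\ p_\theta(x)\le\alpha.\tag{8}$$
This proves (a).

For the last claim in (b), let $\bar T=2\bar G(x)$. Jensen's inequality gives $\bar T\ge T$ and $\|\psi(x)\|^2\le\bar T$. By (F2) and (F3), $S(x_s)\ge\bar T-2k+2s\|\psi(x)\|^2$. If $\psi(x)=0$, then $p=0$. Otherwise apply (F1) and note that $(T-2k)/\sqrt{2T}$ increases in $T$. ∎

For Proposition 1, condition on $Z_1,\dots,Z_R$. The field $\psi$ is the continuous, piecewise affine gradient of a convex function. Thus $H(x)=x+h\psi(x)$ is a piecewise affine bijection with Lipschitz inverse.

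Let $Y=H^{-U}(X)$. The joint density of $(Y,U)$ at $(y,i)$ is proportional to $\varphi(H^iy)\det\nabla H^i(y)$. Given $Y$, successive probabilities of $U$ therefore have the ratio that defines $e_{j+1}/e_j$, with $\psi(x_j)'\mu$ in place of $\theta-c(x_j)$. The upper tail of this conditional law, evaluated at $U$, is a valid $p$-value.

Since $\lambda_r$ is a subgradient of $f$ at $y_r$, we have $\psi'\mu\le f(\mu)-c\le\theta-c$. Raising the successive ratios raises every upper tail. This proves both claims. ∎

### A.3 Proof of Theorem 3

(a) By (F2) and (F3), $S(x_s)\ge\bar f(x)-2w-\theta+sv^2$. If $v>0$, apply (F1). If $v=0$, then $p_\theta=0$ for every $\theta<\bar f(x)-2w$. The second inequality uses $\bar f\ge f$ and $v\le\bar\sigma$.

(b) Average the subgradient inequality
$$f(x+rZ)\ge f(x_s+Z)+\nabla f(x_s+Z)'\{x-x_s+(r-1)Z\}.$$
This gives
$$\Delta\bar f(x_s)\le b_r(x)+\frac{D_s}{r-1},\qquad D_s=\bar f(x)-\bar f(x_s)+\psi(x_s)'(x_s-x).$$
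At $\theta=\bar f(x)-2b_r(x)-z_av$, it follows that
$$S(x_s)\ge z_av+\bar f(x_s)-\bar f(x)-2D_s/(r-1).$$
Write $v_s=\|\psi(x_s)\|$. It is nondecreasing in $s$ and at most $\bar\sigma$.

For $s<0$ we have $v_s\le v$, so $D_s\le2|s|v^2$. Since $r-1\ge4a$, this gives $S(x_s)\ge z_av+(1+1/a)sv^2$. Hence, for $t>0$,
$$e_{-t}\ge\exp\{z_avt-(1+1/a)v^2t^2/2\}.$$

For the forward direction, define
$$A_t=\int_0^t\{\bar f(x_s)-\bar f(x)\}\,ds=\int_0^t(t-s)v_s^2\,ds\ge v^2t^2/2.$$
Split $[0,t]$ at $t(1-v/\bar\sigma)$. Use the Cauchy–Schwarz inequality on the first piece and $v_s\le\bar\sigma$ on the second:
$$\|x_t-x\|\le\int_0^tv_s\,ds\le\sqrt{A_t\log(\bar\sigma/v)}+\sqrt{2A_t}.$$
Therefore
$$2\int_0^tD_s\,ds\le\|x_t-x\|^2\le A_t\{4+2\log(\bar\sigma/v)\}\le(r-1)A_t/a,$$
and so $e_t\le\exp\{-z_avt-(1-1/a)v^2t^2/2\}$. The definition of $z_a$ now gives $p_\theta(x)\le\alpha$. ∎

### A.4 Proof of Theorem 4

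The argument uses a resisting oracle in the sense of Nemirovski and Yudin (1983). Let $\lambda_1,\dots,\lambda_m$ be the solver's answers. For fixed $\mu$ and $\theta$,
$$\Pr\nolimits_\mu\big(L'>\theta,\ \max_i\lambda_i'\mu\le\theta\big)\le\alpha.\tag{9}$$
To see this, replace $\Psi$ by $\Psi\cap\{\lambda:\lambda'\mu\le\theta\}$. If this set is empty, the event in (9) is empty. Otherwise use a solver that returns the original answer whenever that answer lies in the smaller set. The two runs coincide on the event in (9), and the second run then fails to cover.

Now draw $\mu\sim N(0,I_k)$. Then $X/2$ and $\mu-X/2$ are independent $N(0,I_k/2)$ vectors, and the answers are independent of the second. Also,
$$\lambda_i'\mu\le f(X/2)+\lambda_i'(\mu-X/2).$$
By Gaussian concentration and a union bound, each of the following fails with probability at most $e^{-4}$:
$$f(X/2)\le\frac w{\sqrt2}+2\bar\sigma,\qquad\max_i\lambda_i'(\mu-X/2)\le\bar\sigma\big(2+\sqrt{\log m}\big),\qquad f(\mu)\ge w-3\bar\sigma.$$
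Apply (9) with $\theta=w/\sqrt2+\bar\sigma(4+\sqrt{\log m})$. The event in the theorem then has probability at least $1-\alpha-3e^{-4}>0.94-\alpha$ on average over $\mu$. It therefore has this probability at some $\mu$. ∎

### A.5 Proof of Theorem 5

A curve $y$ is *self-contracted* if $\|y(u_2)-y(u_3)\|\le\|y(u_1)-y(u_3)\|$ whenever $u_1\le u_2\le u_3$. I use the following result of Manselli and Pucci (1991), extended by Daniilidis et al. (2015): the length of a self-contracted curve in $\mathbb R^k$ is at most $C_k$ times its diameter, where $C_k$ depends only on $k$.

**Lemma 1.** *Let $G_n$ and $G$ all come from Problem B with a common Lipschitz constant, or all from Problem T. Suppose that $G_n\to G$ pointwise and that $G_n(\mu)\le0$ for a fixed $\mu$. If $x^n\to x$ and $\psi(x)\ne0$, then $p_n(x^n)\to p(x)$.*

*Proof.* Translate so that $\mu=0$. The $G_n$ have a common quadratic envelope, so $\bar G_n\to\bar G$ locally uniformly together with all derivatives. By Gronwall's inequality, the curves $x_t^n$ and the integrands $e_t^n$ converge uniformly on bounded time intervals. By (F2) and (F3), the forward integrands have a common Gaussian envelope for large $n$. It remains to show that
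$$\lim_{t_0\to\infty}\limsup_n\int_{-\infty}^{-t_0}e_t^n\,dt=0.\tag{10}$$

For $t<0$, let $J_t^n=\exp\{-\int_t^0\Delta\bar G_n(x_s^n)\,ds\}$, and let $J_t$ be its analogue for $G$. Inequality (5) and (F2) give
$$e_t^n\le Ce^{-\|x_t^n\|^2/2}J_t^n,\qquad J_t^n\le\|\psi_n(x_t^n)\|/\|\psi_n(x^n)\|.\tag{11}$$
Let $\mathbb B_j$ be the closed ball of radius $j$ about zero, and fix an integer $\rho$.

*Outside $\mathbb B_\rho$.* The descent curve $y(u)=x_{-u}^n$ is self-contracted. Indeed, for $u\le u_3$, convexity gives
$$\frac d{du}\tfrac12\|y(u)-y(u_3)\|^2\le\bar G_n(y(u_3))-\bar G_n(y(u))\le0.$$
Between two visits to $\mathbb B_j$, the curve stays within $2j$ of the later point. Its length inside $\mathbb B_j$ is therefore at most $4C_kj$. By (11), the times spent outside $\mathbb B_\rho$ contribute at most $C'\sum_{j\ge\rho}(j+1)e^{-j^2/2}$ to the integral in (10).

*Inside $\mathbb B_\rho$.* Suppose first that $\bar G(x_{-t_0})<\min_{\mathbb B_\rho}\bar G$ for some $t_0$. The same then holds for $\bar G_n$ and its curve when $n$ is large. That curve lies outside $\mathbb B_\rho$ for all $t<-t_0$.

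Otherwise $\bar G(x_t)$ is bounded below as $t\to-\infty$. By (F2), $\psi(x_t)\to0$, and hence $J_t\to0$. In particular, $\Delta\bar G$ is not identically zero. It is the Gaussian convolution of a nonnegative measure, so it is positive everywhere. Thus $\Delta\bar G_n\ge c_\rho>0$ on $\mathbb B_\rho$ for large $n$. Since $\frac d{dt}J_t^n=\Delta\bar G_n(x_t^n)J_t^n$,
$$\int_{-\infty}^{-t_0}J_t^n\,1\{x_t^n\in\mathbb B_\rho\}\,dt\le J_{-t_0}^n/c_\rho\to J_{-t_0}/c_\rho.$$
Letting $t_0\to\infty$ and then $\rho\to\infty$ proves (10). ∎

**Lemma 2.** *In Problem T, if $G_n\to0$ pointwise and $x^n$ is bounded, then $p_n(x^n)\to1$.*

*Proof.* Let $r_n(y)$ be the distance from $y$ to the complement of $P_n$, and fix $\rho>1$. If $r_n(y)\le\rho$, a supporting half-space gives $\bar G_n(y)\ge\frac12\mathbb E(Z_1-\rho)_+^2$. Now $\bar G_n(x^n)\to0$, and $\bar G_n$ decreases along the backward curve. Hence, for large $n$, $r_n>\rho$ on the whole backward curve.

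Where $r_n(y)>0$, apply (5) at $y$, with $\mu$ ranging over the ball of radius $r_n(y)$ about $y$. This gives
$$S_n(y)\le-r_n(y)\|\psi_n(y)\|-\Delta\bar G_n(y).$$
If $\psi_n(x^n)=0$, then $N_+=\infty$ and $p_n=1$. Otherwise parametrize the curve by arc length. The integrand becomes $q=e_t^n/\|\psi_n(x_t^n)\|$, and (F2) gives $(\log q)'\ge r_n$. Hence $N_-\le q(0)/\rho$. The first unit of forward length gives $N_+\ge q(0)$. Thus $p_n\ge\rho/(1+\rho)$. ∎

**Part (a).** Work along a subsequence from Assumption 1. Abbreviate the true values by $\mu_n$, $\Pi_n$ and $\theta_n$, and let $\delta_n$ be a population minimizer. Put
$$E_n=\sqrt n(\bar\Pi_n-\Pi_n),\qquad\mu_n^\dagger=\mu_n-E_n\delta_n/\sqrt n.$$
This recentering follows CSS. Define
$$G_n(y)=\sqrt n\{\theta(\mu_n^\dagger+y/\sqrt n,\bar\Pi_n)-\theta_n\},\qquad G_n^0(y)=\sqrt n\{\theta(\mu_n+y/\sqrt n,\Pi_n)-\theta_n\}.$$
Choosing $\delta=\delta_n$ shows that $G_n(0)\le0=G_n^0(0)$.

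The scaled Lagrangians of these two programs differ by $\lambda'E_n(\delta-\delta_n)$. If $\Pi$ is known, this is zero. Otherwise compactness and uniqueness imply that $\delta_n$, $\tilde\delta_n$ and the minimizers of both programs converge in probability to $\delta_\infty$. Evaluating each program at the other's minimizer gives $G_n(y)-G_n^0(y)\to_p0$. In both cases,
$$\sqrt n(\bar\mu_n-\mu_n^\dagger)\to_dN(0,\Sigma_\infty),\qquad\tilde\Sigma_n\to_p\Sigma_\infty.$$

The $G_n^0$ are nonrandom and have a common Lipschitz constant. Along a further subsequence, they converge locally uniformly to a convex $G$ with $G(0)=0$. For $m$ in Assumption 1(iv), convexity gives $G_n^0(m-\mu_n)\le\theta(m,\Pi_n)-\theta_n$. The right side has a negative limit, so $G$ is nonconstant.

The $p$-value is unchanged when the data and the function are translated together. Standardize by $\tilde\Sigma_n$, pass to an almost sure representation, and apply Lemma 1 with (F4). The $p$-value at $\theta_n$ converges in distribution to the Gaussian $p$-value for $G$. Theorem 2, (8) and the portmanteau theorem give uniform validity.

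For fixed $F$, $G$ is a directional derivative and so is positively homogeneous. The limiting $p$-value is uniform, and (8) gives exactness.

Finally, suppose $G(y)=\lambda'y$. For each $c\in\mathbb R$, the function $G_n-c$ is eventually negative at some fixed point, so Lemma 1 applies to it. In the representation, let $Y$ be the limit of $\sqrt n(\bar\mu_n-\mu_n^\dagger)$. The $p$-value at $\theta_n+c/\sqrt n$ converges to
$$1-\Phi\big((\lambda'Y-c)/(\lambda'\Sigma_\infty\lambda)^{1/2}\big).$$
Also, $\sqrt n\{\theta(\bar\mu_n,\bar\Pi_n)-\theta_n\}\to\lambda'Y$. Monotonicity in $c$ gives the expansion.

**Part (b).** Translate by $\mu_n^\dagger$, standardize, and pass to an almost sure representation. The null sets contain zero, and their distance functions converge locally uniformly. If $P_\infty\ne\mathbb R^k$, apply Lemma 1 and Theorem 2(b). If $P_\infty=\mathbb R^k$, apply Lemma 2, noting that (3) gives $\hat p_n=1$ whenever $\hat P_n=\mathbb R^k$. ∎

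### A.6 Proof of Theorem 6

(a) Write $Y_j=1/3+\sigma_j\xi_j$. There is a constant $C$ such that the $1-\alpha$ quantile of $\chi_s^2$ is at most $s+C\sqrt s$ for all $s$. The sums
$$V_j=\sum_{l\le j}(\xi_l^2-1)1\{\xi_l>0\}$$
form a mean-zero random walk. By the law of the iterated logarithm, we can choose $k$ so that the event $E=\{V_j>C\sqrt j\text{ for some }j<k\}$ has probability above $1-\epsilon$.

Set $\sigma_j=2^{-4jR}$ for an integer $R$. Until bisection makes a wrong decision, its $i$th midpoint is $m_i=1/3-(-1/2)^i/3$. This exceeds $1/3$ exactly when $i$ is odd. Let $i_j=(4j+2)R+1$. As $R\to\infty$, the ratio $(m_{i_j}-1/3)/\sigma_l$ tends to zero for $l\le j$ and to infinity for $l>j$. Hence, almost surely, $\hat s(m_{i_j})\le j$ eventually and
$$T(m_{i_j})-\hat s(m_{i_j})\to V_j.$$
On $E$, some $m_{i_j}$ with $j<k$ is therefore rejected for large $R$.

For every even $i<i_{k-1}$, we have $(Y_k-m_i)/\sigma_k\ge\xi_k+2^{2R}/3$. All these midpoints are correctly rejected for large $R$. The first wrong decision is thus a rejection above $1/3$, and it occurs by step $i_{k-1}$. From then on the left endpoint exceeds $1/3$. A sufficiently large fixed $R$ proves the claim. The RGCC test rejects whenever the GCC test does, so the argument covers both.

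(b) At $\theta=-\sqrt k/4$, the law of large numbers gives
$$\hat s/k\to_p1-\Phi(1)>0.158,\qquad T/k\to_p\tfrac1{16}+\mathbb E(Z_1-1)_+^2<0.139.$$
Both tests accept. At $\theta=-\sqrt k/8$, $\hat s=1$ with probability tending to one and $T\to_p\infty$, so both reject.

For each fixed $a$, Remark (2) after Theorem 3 gives $b_r(Y)\to_p0$. Thus $L\ge Y_1-z_a-o_p(1)$. Now let $a\to\infty$.

(c) Suppose eliminating $\delta$ yields the inequalities $a_j'\mu\le g_j$, with only the first active at the restricted estimate $\hat\mu$. Take $n=1$ and write $\|a\|_\Sigma^2=a'\Sigma a$. By the definition in CSS, the RGCC test rejects exactly when $1-\Phi(\sqrt T)<\alpha\Phi(\tau)$, where
$$\tau=\min_{j>1}\frac{\|a_1\|_\Sigma\,(g_j-a_j'\hat\mu)}{\|a_1\|_\Sigma\|a_j\|_\Sigma-a_1'\Sigma a_j}.$$

Take a graph with $q$ vertices, Laplacian $\mathcal L$ and maximum cut $K$. Consider the hypothesis
$$\mu_0\le0,\qquad-\delta_j\le\mu_j\le\delta_j\ \ (1\le j\le q),\qquad\textstyle\sum_j\delta_j\le c.$$
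Let $\Sigma=\operatorname{diag}(1,\mathcal L+I)$. Let the data be $(t,0,\dots,0)$, where $t$ is a fixed rational with $1-\Phi(t)\in(\alpha/2,\alpha)$. Then $\hat\mu=0$ and $T=t^2$. Taking $\hat\delta_j=c/(2q)$ gives $\hat s=1$.

Elimination yields $\sum_{j\ge1}\varepsilon_j\mu_j\le c$ for all sign vectors $\varepsilon$. Hence $\tau=c/\sqrt{4K+q}$. The test rejects exactly when $c>\tau_0\sqrt{4K+q}$, for a constant $\tau_0>0$.

A binary search over $c$ finds this threshold to polynomial accuracy. Doing the same for the edgeless graph finds $\tau_0$. Together they determine $K$, whose computation is NP-hard (Garey, Johnson and Stockmeyer, 1976). ∎
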